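\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RIL}{R^{\mathrm{IL}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Optimal Asymmetric Encoding-Decoding Schemes and Their Worst-Case Redundancy for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymmetric encoding-decoding scheme (AEDS) of Yamamoto and Iwata is a finite-state lossless code that generalizes both the Huffman code and tabled asymmetric numeral systems. They asked for the AEDS of minimum average code length with a given number $N$ of states. We solve this problem for i.i.d.~sources with a known distribution $p$ on a finite alphabet, among AEDSs with at most $N$ states and irreducible state transitions. An optimal AEDS is obtained by running Huffman's algorithm on the product of $p$ and the code's own stationary distribution, and setting the lightest node aside as a finished tree at up to $N$ of the steps. For rational $p$, this gives an exact algorithm whose running time is polynomial for each fixed $N$. We then show that the optimal redundancy is less than $1/N$ for every source. Its supremum over sources is exactly $1/N$, and remains so when all information lossless $N$-state encoders are allowed. Finally, the optimal redundancy is at most $C/((1-p_{\max})N^2)$, where $p_{\max}$ is the largest symbol probability and $C$ is an absolute constant. The order $1/N^2$ cannot be improved uniformly in the alphabet size.
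\end{abstract}

\begin{IEEEkeywords}
AEDS, ANS, Huffman code, sibling property, finite-state encoder, redundancy.
\end{IEEEkeywords}

\section{Introduction}
The theory of lossless coding with a single code tree rests on a few classical facts. Huffman's algorithm finds an optimal tree \cite{Huffman}, its output is characterized by the sibling property, and that property yields bounds on the redundancy which do not depend on the alphabet size \cite{Gallager}. Better compression becomes possible when the encoder has several states. Two well-studied families of this kind are the AIFV (almost instantaneous fixed-to-variable length) codes \cite{YTH,HYH} and the tANS (tabled asymmetric numeral systems) \cite{Duda}.

Yamamoto and Iwata \cite{YI} recently introduced the asymmetric encoding-decoding scheme (AEDS). Like the tANS, it encodes a sequence backward and decodes it forward, but its decoder may use an arbitrary prefix-free code in each state. An AEDS with one state is an ordinary prefix-free code, and an AEDS may have far fewer states than there are source symbols, which is impossible for a tANS. They gave AEDSs with two and five states that beat the Huffman code when its tree is sufficiently unbalanced. They closed their paper by asking for the optimal AEDS with a given number $N$ of states.

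In this paper, we answer that question for i.i.d.~sources and extend the classical facts above to $N$ states. Let the source have a known distribution $p$ on $m$ symbols, with largest probability $p_{\max}$. We optimize over all AEDSs with at most $N$ states and irreducible state transitions, and obtain the following results.
\begin{enumerate}
\item Some optimal AEDS is a fixed point of a Huffman procedure, which is specified by at most $N$ integers (Theorem~\ref{th-structure}). For rational $p$, it can be computed exactly in polynomial time for each fixed $N$ (Theorem~\ref{th-algorithm}).
\item For every $N\geq1$ and $m\geq2$, the worst-case redundancy of the optimal AEDS is exactly $1/N$. The value is the same for the class of all information lossless encoders with at most $N$ states (Theorem~\ref{th-worst}).
\item The optimal redundancy is $O(1/((1-p_{\max})N^2))$, with a constant independent of $p$ and $m$ (Theorem~\ref{th-upper}). For $m\geq4N$, there are sources with $p_{\max}\leq2/m$ that force redundancy $\Omega(1/N^2)$ (Theorem~\ref{th-lower}).
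\end{enumerate}

The closest earlier results concern the two families mentioned above. For AIFV codes with $N$ trees, Hu, Yamamoto, and Honda \cite{HYH} proved that the worst-case redundancy is $1/N$ for $N\leq4$ and conjectured the same for larger $N$. The case $N=5$ is treated in \cite{FIY}. Theorem~\ref{th-worst} does not address that conjecture, but it shows that backward encoding attains $1/N$ for every $N$, with instantaneous decoding. Optimal AIFV codes with a fixed number of trees can be constructed in polynomial time \cite{GH,GP}. Those algorithms use the fact that the codewords of each encoder state can be chosen independently of the other states. This fails for the AEDS, whose prefix condition couples codewords emitted from different states.

For the tANS, Dub\'e and Yokoo \cite{DY} proposed to improve a table by repeatedly sorting its states by stationary probability. This is the nearest precedent for our fixed-point description. Kosolobov \cite{Kos} bounded the redundancy of the tANS by $O(m/N)$, apart from the cost of approximating $p$ by multiples of $1/N$. He also refuted a conjectured $O(m/N^2)$ bound, using examples with $m$ proportional to $N$. Tables of optimal discrepancy are constructed in \cite{SDB}. The asymptotic bound given for the AEDS in \cite{YI} is $O(1/N)$, for sources whose probabilities are multiples of $1/N$. All of these results require $N\geq m$.

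Section~II describes the AEDS as a forest. Section~III gives the structure of an optimal AEDS and the algorithm. Section~IV determines the worst-case redundancy, and Section~V gives the bounds of order $1/N^2$. The theorems are proved in Appendixes~\ref{App-sort}--\ref{App-lower}. The main tool is a sorting lemma in Appendix~\ref{App-sort}, which turns a fractional forest into a genuine one without increasing the average code length.

Throughout, $\lg=\log_2$, $(u)_+=\max\{u,0\}$, and $\ind[\cdot]$ is the indicator function. Entropy is denoted by $H$ and the binary entropy function by $h$. Distributions are row vectors, and inequalities between vectors hold coordinatewise.

\section{AEDS as a Code Forest}
\subsection{AEDS and its optimal average code length}
Let $\cS$ be an alphabet of size $m$, $2\leq m<\infty$, and let $p(s)>0$ for every $s\in\cS$. An AEDS \cite{YI} consists of a finite state set $\cX$ and functions
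\begin{align}
E_x:\cS\to\{0,1\}^*,\qquad F_x:\cS\to\cX\qquad(x\in\cX).\label{eq-functions}
\end{align}
The encoder reads the data from the last symbol to the first. On reading $s$ in state $x$, it prepends the possibly empty word $E_x(s)$ to its output and moves to $F_x(s)$. We call a pair $(x,s)$ an \emph{item}. For each $x'\in\cX$, the words $E_x(s)$ of the items with $F_x(s)=x'$ must be distinct and form a prefix-free set. The decoder starts from the final state of the encoder. In state $x'$, it parses one word of this set, identifies the item $(x,s)$, outputs $s$, and moves to $x$.

Thus an AEDS is a forest with one binary tree for each state and with the items at its leaves. The item $(x,s)$ lies in tree $F_x(s)$, at the end of the path $E_x(s)$. The encoder state is a Markov chain with transition matrix $P(x,x')=\sum_{s:F_x(s)=x'}p(s)$. For a stationary distribution $Q$ of $P$, the average code length is
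\begin{align}
L=\sum_{x\in\cX}\sum_{s\in\cS}Q(x)p(s)\,l(E_x(s)),\label{eq-L}
\end{align}
where $l$ denotes the length of a word. Give the item $(x,s)$ the weight $Q(x)p(s)$, and give each internal node the total weight of the items below it. Then $L$ is the sum of the weights of the internal nodes, and stationarity says that tree $x$ has weight $Q(x)$.

We call the AEDS \emph{irreducible} if $P$ is irreducible. In that case $Q$ is unique, and \eqref{eq-L} is the limiting expected number of bits per symbol from any initial state. Aperiodicity is also assumed in \cite{YI}. It is not needed for this limit, and we do not impose it. Define
\begin{align}
L_N^*(p)&=\min\{L:\text{irreducible AEDSs with at most $N$ states}\},\\
R_N(p)&=L_N^*(p)-H(p).
\end{align}
An AEDS attaining $L_N^*(p)$ is called \emph{optimal}. The minimum exists: contracting the edge below a node with one child leaves $P$ unchanged and shortens codewords, and there are only finitely many forests of full binary trees with at most $Nm$ leaves.

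\begin{remark}\label{rem-class}
Let $Q$ be a stationary distribution of a possibly reducible AEDS. Then $Q$ is a mixture of the stationary distributions of the closed irreducible classes in its support. Each class, with its own items, is an irreducible AEDS. At least one of them has average code length at most \eqref{eq-L}.
\end{remark}

\subsection{Information lossless encoders}
Our lower bounds hold for a larger class. Consider arbitrary functions \eqref{eq-functions} with irreducible $P$, and concatenate the output words in the order of emission. Following \cite{ZL}, the encoder is \emph{information lossless} (IL) if two different inputs of equal length, read from the same state, never give both the same output and the same final state. No bound on the decoding delay is required.

Let $\RIL_N(p)$ be the infimum of $L-H(p)$ over such encoders with at most $N$ states. An irreducible AEDS becomes an IL encoder when its codewords are reversed, and hence
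\begin{align}
\RIL_N(p)\leq R_N(p).\label{eq-IL}
\end{align}

\section{Optimal AEDS Based on a Huffman Forest}
\subsection{Huffman procedure with a schedule}
A \emph{schedule} for $n$ states is a set $J\subset\{1,\dots,nm\}$ with $|J|=n$ and $nm\in J$. Given $J$ and a nonnegative vector $Q$ on $\cX=\{1,\dots,n\}$, we build a forest as follows.

\vspace{0.2cm}
\noindent{\bf Huffman procedure with schedule $J$}
\begin{enumerate}
\item[1.] Form a pool of the $nm$ items $(x,s)$, with weights $Q(x)p(s)$.
\item[2.] For $k=1,\dots,nm$, do the following. If $k\notin J$, replace two lightest nodes of the pool by a parent whose weight is their sum. If $k\in J$, remove a lightest node from the pool and declare it the root of a finished tree.
\item[3.] Number the trees $1,\dots,n$ in the order in which they were finished.
\end{enumerate}
\vspace{0.2cm}

The pool has $nm-k+1$ nodes before step $k$, so every step is possible. An execution $\rho$, with ties broken in any way, is called a \emph{run} on $Q$. It defines an AEDS, whose transition matrix we denote by $P_\rho$. The weights that occur do not depend on how ties are broken. We write $T_J(Q)$ for the vector of the $n$ root weights and $\Lambda_J(Q)$ for the sum of the weights of the internal nodes. For every run $\rho$ on $Q$,
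\begin{align}
T_J(Q)=QP_\rho.
\end{align}
By a \emph{fixed point} of $J$ we mean a probability vector $Q$ with $T_J(Q)=Q$. For such a vector, every run is an AEDS with stationary distribution $Q$ and average code length $\Lambda_J(Q)$.

For example, let $p$ be uniform on three symbols, $n=3$, $J=\{7,8,9\}$, and $Q=(6,7,9)/22$. In units of $1/66$, the items weigh $6,6,6,7,7,7,9,9,9$, and the six merges produce $12,13,14,18,21,27$. The roots weigh $18,21,27$, so $Q$ is a fixed point. The average code length is $35/22\approx1.591$, compared with $5/3$ for the Huffman code and $H(p)\approx1.585$.

\begin{lemma}\label{lm-T}
The map $T_J$ is continuous and positively homogeneous, and it preserves the sum of the coordinates. If $Q\leq Q'$, then $T_J(Q)\leq T_J(Q')$. In every run, nodes leave the pool in nondecreasing order of weight. In particular, $T_J(Q)(1)\leq\dots\leq T_J(Q)(n)$.
\end{lemma}
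\begin{proof}
Represent the pool by its sorted list of weights. Sorting, adding the first two entries, and removing the first entry are continuous, homogeneous, and order preserving. Every item ends in exactly one tree. Finally, the nodes left in the pool after a step, including a new parent, are at least as heavy as those just removed.
\end{proof}

\subsection{Structure of an optimal AEDS}
Changing a forest changes its stationary distribution, and hence the weights of all its items. So Huffman's exchange argument does not apply directly. Nevertheless, the fixed points contain an optimal code.

\begin{theorem}\label{th-structure}
For every source $p$ and every $N\geq1$, the following hold.
\begin{enumerate}
\item[(a)] Every schedule $J$ for at most $N$ states has a fixed point, and every fixed point $Q$ satisfies $\Lambda_J(Q)\geq L_N^*(p)$.
\item[(b)] Let $n\leq N$ be the least number of states of an optimal AEDS. Some schedule $J$ for $n$ states has exactly one fixed point $Q$, this $Q$ is positive, and every run on $Q$ is an irreducible AEDS with average code length $L_N^*(p)$.
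\end{enumerate}
Consequently, if any one fixed point $Q_J$ is chosen for each schedule $J$ for at most $N$ states, then
\begin{align}
L_N^*(p)=\min_J\Lambda_J(Q_J).
\end{align}
\end{theorem}
See Appendix~\ref{App-structure} for the proof. Part (b) is a sibling property for forests: the nodes of all the trees together can be listed in order of weight with siblings adjacent. For $N=1$, the theorem is the optimality of the Huffman code.

\subsection{Construction of an optimal AEDS}
Suppose that every $p(s)$ is an integer multiple of $1/D$, where $D$ is a positive integer. There are only $\binom{nm-1}{n-1}$ schedules for $n$ states, and the monotonicity of $T_J$ lets us locate a fixed point by nested binary search.

\vspace{0.2cm}
\noindent{\bf Construction procedure}

\noindent For each $n\leq N$ and each schedule $J$ for $n$ states, perform steps 1--3.
\begin{enumerate}
\item[1.] Put $M=n\,(n+1)!\,D^{n+1}$. On the grid $\{0,1/M,\dots,1\}^{n-1}$, define the order-preserving map
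\begin{align}
g(y)(x)=\min\left\{1,\frac{\lfloor M\,T_J(y,1)(x)\rfloor}{M}\right\},\qquad1\leq x<n.\label{eq-g}
\end{align}
\item[2.] Find $y$ with $g(y)=y$, and take any run $\rho$ on the vector $(y,1)$.
\item[3.] Compute the average code length of each closed irreducible class of $\rho$.
\end{enumerate}
Output the best class found.
\vspace{0.2cm}

\begin{theorem}\label{th-algorithm}
If every $p(s)$ is a multiple of $1/D$, the construction procedure outputs an optimal AEDS. For fixed $N$, it can be implemented with
\begin{align}
O\!\left(m^N(\log m)(\log D)^{N-1}\right)
\end{align}
arithmetic operations on integers of $O(\log D)$ bits. The implied constants depend only on $N$.
\end{theorem}
See Appendix~\ref{App-algorithm} for the proof.

\subsection{Optimal two-state AEDS for binary sources}
As an illustration, we show that the two-state Type-I AEDS of \cite{YI} is optimal for a binary source whenever it beats the Huffman code. In particular, the golden-ratio threshold of \cite{YI} cannot be lowered with two states.

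\begin{corollary}
For $p=(r,1-r)$ with $1/2\leq r<1$, we have $L_2^*(p)=1-(r^2+r-1)_+/(1+r)$.
\end{corollary}
\begin{proof}
One state gives length $1$. The schedules $\{1,4\}$ and $\{2,4\}$ have the fixed point $(0,1)$, so neither is the schedule of Theorem~\ref{th-structure}(b). Let $J=\{3,4\}$. If $r^2\leq1-r$, then $(1-r,r)$ is a fixed point, and the two internal nodes weigh $1-r$ and $r$. If $r^2\geq1-r$, then $(r,1)/(1+r)$ is a fixed point, and they weigh $(1-r^2)/(1+r)$ and $1/(1+r)$. Adding the two weights gives the formula.
\end{proof}

\section{Worst-Case Redundancy with $N$ States}
The simplest schedule performs all merges first and stops when $N$ nodes remain. It consists of the last $N$ steps, and we call it the \emph{late schedule}. It is already optimal in the worst case. Let $p_{\min}$ be the smallest symbol probability.

\begin{theorem}\label{th-worst}
For every source $p$ and every $N\geq1$, each fixed point $Q$ of the late schedule $J$ for $N$ states satisfies
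\begin{align}
R_N(p)\leq\Lambda_J(Q)-H(p)\leq(1-p_{\min})\min_xQ(x)<\frac1N.\label{eq-worst1}
\end{align}
Moreover, for every alphabet size $m\geq2$,
\begin{align}
\sup_pR_N(p)=\sup_p\RIL_N(p)=\frac1N,\label{eq-worst2}
\end{align}
where the suprema are over the sources on $m$ symbols.
\end{theorem}
See Appendix~\ref{App-worst} for the proof. Huffman coding of blocks of $N$ symbols gives the same guarantee $1/N$ with a tree of $m^N$ leaves. The forest in Theorem~\ref{th-worst} has $Nm$ leaves.

\section{Performance for Large $N$ and Arbitrary Alphabets}
The value $1/N$ is approached as $p_{\max}\to1$. To obtain a smaller bound for other sources, we use a criterion that does not require us to find the stationary distribution of any particular code.

We identify a finite list of nonnegative numbers with the measure that has a unit mass at each entry. For a finite measure $\kappa$ on a bounded part of $[0,\infty)$ and for $t>0$, put
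\begin{align}
\Phi_\kappa(t)&=\int(u-t)_+\,d\kappa(u),\\
\Gamma_\kappa(t)&=\Phi_\kappa(t)-\Phi_\kappa(2t)=\int\min\{t,(u-t)_+\}\,d\kappa(u).\label{eq-Gamma}
\end{align}

\begin{lemma}\label{lm-criterion}
Let $Q$ be a positive probability vector with at most $N$ entries, and let $y$ be a finite list of positive numbers. If
\begin{align}
\Gamma_y(t)\geq\Phi_Q(t)-\sum_{s\in\cS}p(s)\,\Phi_Q\!\left(\frac{t}{p(s)}\right)\quad\text{for all }t>0,\label{eq-criterion}
\end{align}
then $L_N^*(p)\leq\sum_jy_j$.
\end{lemma}

The entries of $y$ play the role of the weights of the internal nodes. We apply the lemma to a vector $Q$ made of discretized copies of the logarithmic state distribution familiar from the tANS \cite{Duda,DY,YI}. The copies lie at geometrically decreasing scales, which keeps the rounding errors small even when some symbols are very rare.

\begin{theorem}\label{th-upper}
For every source $p$ on a finite alphabet and every $N\geq1$,
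\begin{align}
R_N(p)\leq\frac{2000}{(1-p_{\max})N^2}.
\end{align}
\end{theorem}
Lemma~\ref{lm-criterion} and Theorem~\ref{th-upper} are proved in Appendix~\ref{App-upper}. We have not tried to optimize the constant.

\begin{theorem}\label{th-lower}
Let $m\geq4N$, and let $p(s)$ be proportional to $2^{-s/m}$ for $s=0,\dots,m-1$. Then $p_{\max}\leq2/m$ and $\RIL_N(p)\geq2^{-12}N^{-2}$.
\end{theorem}
See Appendix~\ref{App-lower} for the proof.

\begin{corollary}
Fix $0<\theta<1$. Over all sources on finite alphabets with $p_{\max}\leq\theta$, the suprema of $R_N(p)$ and of $\RIL_N(p)$ are both $\Theta(1/N^2)$.
\end{corollary}
\begin{proof}
Combine \eqref{eq-IL}, Theorem~\ref{th-upper}, and Theorem~\ref{th-lower} with $m\geq\max\{4N,2/\theta\}$.
\end{proof}

\begin{remark}
The late schedule does not suffice for Theorem~\ref{th-structure} or Theorem~\ref{th-upper}. Take $p=(1/2,1/2-\eta,\eta)$ and a fixed point $Q$ of the late schedule for $n\leq N$ states. The heaviest root is not an item, and its children weigh at most $\min_xQ(x)$ each. Hence $\min_xQ(x)\geq1/(2N)$. For small $\eta$, the items of the third symbol are first merged into a node of weight $\eta$, which is then merged with an item of weight at least $(1/2-\eta)/(2N)$. By \eqref{eq-chain} in Appendix~\ref{App-worst}, the redundancy is at least $1/(4N)-o(1)$ as $\eta\to0$. In contrast, $R_N(p)\leq4000/N^2$.
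\end{remark}

\section{Concluding Remarks}
For i.i.d.~sources on finite alphabets, we showed that an optimal AEDS is a Huffman forest for its own stationary distribution, with a suitable schedule for finishing the trees. We also determined the worst-case redundancy with $N$ states. It is exactly $1/N$ over all sources, and of order $1/N^2$ over all alphabets when $p_{\max}$ is bounded away from $1$. General IL encoders improve neither the first value nor the second order.

Two limitations remain. First, the running time in Theorem~\ref{th-algorithm} is not polynomial in $N$, and we do not know whether the problem is NP-hard when $N$ is part of the input. Second, we measured complexity by the number of states, whereas the forest may have $Nm$ leaves. It would be useful to know when an optimal forest can be stored as compactly as the Type-I and Type-II AEDSs of \cite{YI}.

\appendix

\subsection{Sorting lemma}\label{App-sort}
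We first relax the notion of a forest. A \emph{network} consists of a set $\cX$ of $n$ states and a set $\cY$ of $r\geq n(m-1)$ \emph{junctions}, which stand for internal nodes. Put $\cV=\cX\cup\cY$. Each state owns one \emph{slot}, and each junction owns two slots, labeled $0$ and $1$. The \emph{objects} are the $nm$ items, the $r$ junctions, and $r-n(m-1)$ blanks. There are $n+2r$ objects and equally many slots.

A nonnegative vector $\nu$ on $\cV$ gives each object $o$ a weight $w_\nu(o)$. This weight is $\nu(x)p(s)$ for the item $(x,s)$, $\nu(j)$ for the junction $j$, and $0$ for a blank. A \emph{placement} is a doubly stochastic matrix $\pi(o,\sigma)$ indexed by objects and slots. It defines a stochastic matrix $P_\pi$ on $\cV$ by
\begin{align}
(\nu P_\pi)(v)=\sum_{\sigma\text{ owned by }v}\ \sum_ow_\nu(o)\,\pi(o,\sigma).
\end{align}
We call $(\pi,\nu)$ \emph{balanced} if $\nu P_\pi=\nu$ and $\nu(\cX)=1$. We call $\pi$ \emph{pure} if it is a permutation matrix. If $\pi$ is pure and $(\pi,\nu)$ is balanced, then $\nu(v)$ is the total weight of the objects in the slots of $v$.

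\begin{lemma}\label{lm-sort}
If $(\pi,\mu)$ is balanced, there is a balanced pair $(\pi',\nu)$ with $\pi'$ pure and $\nu(\cY)\leq\mu(\cY)$ that has the following property. The slots can be listed so that the two slots of each junction are adjacent and the $\nu$-weights of the objects in them are nondecreasing.
\end{lemma}
\begin{proof}
Put $\bar\mu=\mu/\mu(\cV)$ and $\lambda=\bar\mu(\cY)<1$. Let $c$ be the column vector $c(v)=\ind[v\in\cY]-\lambda$. For $0<\gamma<1$, consider the discounted cost familiar from Markov decision theory,
\begin{align}
f=\sum_{k\geq0}\gamma^kP_\pi^kc.
\end{align}
It satisfies $f=c+\gamma P_\pi f$. It also satisfies $\bar\mu f=0$, because $\bar\mu P_\pi=\bar\mu$ and $\bar\mu c=0$.

List $\cV$ in nonincreasing order of $f$, and list the slots in the order of their owners. For a probability vector $z$ on $\cV$, let $\pi_z$ be a pure placement that fills this list with the objects in nondecreasing order of $w_z$. By Birkhoff's theorem, $\pi$ is a mixture of pure placements. The rearrangement inequality therefore gives
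\begin{align}
zP_{\pi_z}f\leq zP_\pi f.\label{eq-rearr}
\end{align}
Each coordinate of $zP_{\pi_z}$ is a sum of one or two prescribed order statistics of the weights $w_z(o)$, so it is continuous in $z$. By Brouwer's theorem, some probability vector $z$ satisfies
\begin{align}
z=\gamma zP_{\pi_z}+(1-\gamma)\bar\mu.
\end{align}
Multiplying by $f$ and using \eqref{eq-rearr}, we get
\begin{align}
zf=\gamma zP_{\pi_z}f\leq\gamma zP_\pi f=zf-zc.
\end{align}
Thus $zc\leq0$, that is, $z(\cY)\leq\lambda$.

Let $\gamma\to1$ along a sequence on which the list of slots is constant, $\pi_z$ equals a fixed $\pi'$, and $z$ converges to some $z'$. Then $z'P_{\pi'}=z'$, the weights $w_{z'}$ are nondecreasing along the list, and $z'(\cY)\leq\lambda<1$. The vector $\nu=z'/z'(\cX)$ satisfies $\nu(\cY)\leq\lambda/(1-\lambda)=\mu(\cY)$.
\end{proof}

\begin{lemma}\label{lm-extract}
If $\pi$ is pure and $(\pi,\nu)$ is balanced, there is an irreducible AEDS whose states lie in $\cX^+=\{x\in\cX:\nu(x)>0\}$ and whose average code length is at most $\nu(\cY)$.
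\end{lemma}
\begin{proof}
Take an item $(x,s)$ with $x\in\cX^+$, and move to the owner of the slot that holds it. If this owner is a junction, move to the owner of the slot that holds that junction, and continue until a state is reached. Weights are positive and nondecreasing along this path.

The path cannot enter a cycle of junctions. Otherwise the first junction $j$ reached on the cycle would hold two objects: the entering one, of positive weight, and its predecessor on the cycle, of weight at least $\nu(j)$. Their weights could not sum to $\nu(j)$.

Hence the path ends at a state in $\cX^+$, which we call $F_x(s)$. Let $E_x(s)$ be the sequence of labels of the junction slots on the path, read from the end back to the item. Each slot holds only one object, so these paths form a forest and define an AEDS on $\cX^+$.

By induction from the leaves, the items whose paths reach a given $v\in\cV$ have total weight at most $\nu(v)$. Summed over $v\in\cX^+$, both quantities equal $1$, so equality holds at every state. Therefore the restriction of $\nu$ to $\cX^+$ is stationary. Summing over $v\in\cY$ shows that \eqref{eq-L} is at most $\nu(\cY)$. Now apply Remark~\ref{rem-class}.
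\end{proof}

\subsection{Proof of Theorem \ref{th-structure}}\label{App-structure}
A fixed point exists by Lemma~\ref{lm-T} and Brouwer's theorem. The inequality in (a) follows from Remark~\ref{rem-class}. We prove (b) in three steps.

\subsubsection{Existence of the schedule}
Take an optimal AEDS with $n$ states and full trees. It has $n(m-1)$ internal nodes, which we use as the junctions of a network without blanks. Put the children of each junction in its slots, and put the root of tree $x$ in the slot of state $x$. Let $\mu$ consist of the stationary probabilities and the weights of the internal nodes. This gives a balanced pair with $\mu(\cY)=L_N^*(p)$.

Let $(\pi',\nu)$ be given by Lemma~\ref{lm-sort}. Lemma~\ref{lm-extract} shows that $\nu(\cY)=L_N^*(p)$ and, by the minimality of $n$, that $\nu$ is positive on $\cX$. Thus all items have positive weight. If there were $k\geq1$ junctions of weight zero, their $2k$ slots would all hold junctions of weight zero, which is impossible. So every object has positive weight. Each junction is then strictly heavier than the two objects in its slots, and it is itself held in a slot that comes later in the list.

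The list of slots orders the $nm$ owners. Let $J$ be the set of positions of the states in this order, and number the states accordingly. The last owner cannot be a junction, so $J$ is a schedule. Let $Q$ be the restriction of $\nu$ to $\cX$.

Process the owners in order. At a junction, merge the two objects in its slots, and at a state, finish the tree rooted at the object in its slot. When an owner is processed, each object in its slots is an item or a junction that has already been formed, so it is in the pool. Every other node of the pool is held in a later slot and is at least as heavy. Hence this is a run on $Q$ with schedule $J$. Since the pair is balanced, $T_J(Q)=Q$ and $\Lambda_J(Q)=\nu(\cY)=L_N^*(p)$.

\subsubsection{Irreducibility}
Every run on $Q$ has stationary distribution $Q$ and average code length $L_N^*(p)$. If one were reducible, Remark~\ref{rem-class} would give an optimal AEDS with fewer than $n$ states.

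\subsubsection{Uniqueness}
Suppose that $Q'\neq Q$ is another fixed point. We use coordinatewise maxima, a standard device for maps that preserve order and sum \cite{CT}. For $t>0$, let $Q^t=\max\{Q,tQ'\}$. Lemma~\ref{lm-T} gives
\begin{align}
T_J(Q^t)\geq\max\{T_J(Q),T_J(tQ')\}=Q^t.
\end{align}
Both sides have the same sum, so $T_J(Q^t)=Q^t$.

Let $t_0$ be the minimum of $Q(x)/Q'(x)$ over the states with $Q'(x)>0$, and let $B$ be the set on which it is attained. As $Q$ and $Q'$ are different probability vectors, $B$ is a nonempty proper subset of $\cX$. Let $Q'_B$ agree with $Q'$ on $B$ and vanish elsewhere. For $t$ slightly larger than $t_0$,
\begin{align}
Q^t=Q+(t-t_0)Q'_B.
\end{align}
There are finitely many possible runs, so some $\rho$ is a run on $Q^t$ for a sequence $t\downarrow t_0$. The conditions for being a run are non-strict linear inequalities, so $\rho$ is also a run on $Q$. Subtracting $QP_\rho=Q$ from $Q^tP_\rho=Q^t$ gives $Q'_BP_\rho=Q'_B$. This contradicts the irreducibility of $P_\rho$. \hfill$\square$

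\subsection{Proof of Theorem \ref{th-algorithm}}\label{App-algorithm}
Every class examined is an irreducible AEDS with at most $N$ states. It is therefore enough to show that $\rho$ is optimal when $n$ and $J$ are as in Theorem~\ref{th-structure}(b). This is immediate for $n=1$, so let $n\geq2$.

Put $z=(y,1)$ and $z'=T_J(z)$. By \eqref{eq-g}, $z'(x)\geq z(x)$ for $x<n$. Since the two vectors have the same sum, $z'(n)\leq1$. Lemma~\ref{lm-T} then gives $z'(x)\leq1$ for all $x$. So the minimum in \eqref{eq-g} has no effect, and $0\leq z'(x)-z(x)<1/M$ for $x<n$. It follows that $|z'(n)-z(n)|<n/M$. As $\sum_xz(x)\geq1$, the normalization $\tilde Q$ of $z$ satisfies
\begin{align}
\max_x|(\tilde QP_\rho)(x)-\tilde Q(x)|<\frac nM=\frac1{(n+1)!\,D^{n+1}}.\label{eq-approx}
\end{align}

Consider the linear program that minimizes $t$ over pairs $(Q,t)$ subject to three conditions: $Q$ is a probability vector, $\rho$ is a run on $Q$, and $|(QP_\rho)(x)-Q(x)|\leq t$ for all $x$. The weight of each node of $\rho$ is a linear form in $Q$ whose coefficients are multiples of $1/D$ in $[0,1]$. After multiplication by $D$, all constraints therefore have integer coefficients of absolute value at most $D$.

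The minimum is attained at a vertex. By Cramer's rule, it is a rational number with denominator at most $(n+1)!\,D^{n+1}$. By \eqref{eq-approx}, it must be zero. Thus $\rho$ is a run on an exact fixed point of $J$, and Theorem~\ref{th-structure}(b) shows that $\rho$ is optimal.

For the running time, we use the following result \cite{DQY,EPRY}: for fixed $d$, a fixed point of an order-preserving map of $\{0,\dots,M\}^d$ into itself can be found with $O((\log M)^d)$ evaluations of the map. Here $d\leq N-1$ and $\log M=O(\log D)$. One evaluation of $g$ takes $O(m\log m)$ operations with a heap, and all weights are multiples of $1/(DM)$ in $[0,n]$. Step~3 computes the depths of the items and solves linear systems of size at most $N$. Since $m\leq D$, all integers involved have $O(\log D)$ bits. Multiplying by the number $O(m^{N-1})$ of schedules completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th-worst}}\label{App-worst}
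The upper bound applies the telescoping argument of Gallager \cite{Gallager} to the whole forest. Take a run on $Q$, and let $u_k\leq v_k$ be the weights merged at step $k$, for $1\leq k\leq r=N(m-1)$. The item weights have entropy $H(p)+H(Q)$, and the root weights have entropy $H(Q)$. By the chain rule, the merge at step $k$ lowers the entropy of the pool by $(u_k+v_k)h(u_k/(u_k+v_k))$. Hence
\begin{align}
\Lambda_J(Q)-H(p)=\sum_{k=1}^r(u_k+v_k)\left[1-h\!\left(\frac{u_k}{u_k+v_k}\right)\right],\label{eq-chain}
\end{align}
where a term with $u_k+v_k=0$ is zero. Since $h(t)\geq2t$ on $[0,1/2]$, the $k$th term is at most $v_k-u_k$. All merges precede the first finished tree, so Lemma~\ref{lm-T} gives
\begin{align}
p_{\min}Q(1)=u_1\leq v_1\leq u_2\leq\dots\leq v_r\leq Q(1)=\min_xQ(x)\leq\frac1N.
\end{align}
The sum in \eqref{eq-chain} is thus at most $v_r-u_1\leq(1-p_{\min})Q(1)$. Together with Theorem~\ref{th-structure}(a), this proves \eqref{eq-worst1}.

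For the lower bound we use highly biased sources, as in \cite{HYH}. Consider an IL encoder with at most $N$ states, and let $a$ be a most probable symbol. Suppose that the input $a^k$, $k\geq1$, leads from a state $x$ back to $x$ with empty output. By irreducibility, some input $w$ whose first symbol is not $a$ also leads from $x$ to $x$. Then $a^kw$ and $wa^k$ are different inputs with the same length, output, and final state, which is a contradiction.

While the encoder reads $N$ consecutive copies of $a$, some state repeats, so at least one bit is emitted. Starting from the stationary distribution, we obtain $NL\geq p_{\max}^N$. Therefore
\begin{align}
\RIL_N(p)\geq\frac{p_{\max}^N}{N}-H(p).
\end{align}
For fixed $m$, the right side tends to $1/N$ as $p_{\max}\to1$. With \eqref{eq-IL} and \eqref{eq-worst1}, this proves \eqref{eq-worst2}. \hfill$\square$

\subsection{Proofs of Lemma \ref{lm-criterion} and Theorem \ref{th-upper}}\label{App-upper}
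We use the Hardy--Littlewood--P\'olya theorem in the following form \cite{MOA}. If nonnegative vectors $A$ and $B$ have equal length and equal sum, and $\Phi_A(t)\leq\Phi_B(t)$ for all $t>0$, then $A=B\pi$ for a doubly stochastic matrix $\pi$.

\begin{proof}[Proof of Lemma \ref{lm-criterion}]
Let $A$ consist of the entries of $Q$ and two copies of each $y_j/2$. Let $B$ consist of the numbers $Q(x)p(s)$ and the entries of $y$. Both lists have sum $W=1+\sum_jy_j$, and
\begin{align}
\Phi_A(t)=\Phi_Q(t)+\Phi_y(2t),\qquad
\Phi_B(t)=\sum_sp(s)\Phi_Q(t/p(s))+\Phi_y(t).
\end{align}
So \eqref{eq-criterion} says that $\Phi_A\leq\Phi_B$. For small $t$ this reads $W-|A|t\leq W-|B|t$, where $|A|$ and $|B|$ are the lengths of the lists. We can therefore pad $B$ with zeros to the length of $A$ and write $A=B\pi$.

Take the network with one state for each entry of $Q$ and one junction for each entry of $y$, and put $\mu=(Q,y)$. The padded list $B$ is the list of object weights. The list $A$ assigns $Q(x)$ to the slot of state $x$ and $y_j/2$ to each slot of junction $j$. Hence $(\pi,\mu)$ is balanced. Lemmas~\ref{lm-sort} and~\ref{lm-extract} give $L_N^*(p)\leq\mu(\cY)=\sum_jy_j$.
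\end{proof}

We shall obtain $Q$ and $y$ by rounding measures. Let $\kappa$ have integer total mass. Cut it from left to right into pieces of unit mass, splitting atoms if necessary, and let $[\kappa]$ be the list of the means of the pieces. The sum of $[\kappa]$ is the first moment $\int u\,d\kappa(u)$.

\begin{lemma}\label{lm-round}
The rounding error $\Phi_\kappa(t)-\Phi_{[\kappa]}(t)$ is nonnegative, and it is zero unless $\kappa$ has mass on both sides of $t$. It is at most $d$ if $\kappa((t-d,t))\geq1$, or if $\kappa$ has no mass below $t-d$. In particular, it is at most $t$.
\end{lemma}
\begin{proof}
Nonnegativity is Jensen's inequality. The function $(u-t)_+$ is affine on each side of $t$, so only a piece with mass strictly on both sides contributes. There is at most one such piece $\kappa'$. If its mean is $c$, its contribution is
\begin{align}
\int(u-t)_+\,d\kappa'(u)-(c-t)_+=\int(t-u)_+\,d\kappa'(u)-(t-c)_+.
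\end{align}
This is at most $d$ if $\kappa'$ has no mass below $t-d$. If $\kappa'$ does have mass there, it contains all the mass of $(t-d,t)$ and more, so $\kappa((t-d,t))<1$.
\end{proof}

We now prove Theorem~\ref{th-upper}. Put $\eps=1-p_{\max}$. If $\eps N\leq128$, Theorem~\ref{th-worst} gives $R_N(p)<128/(\eps N^2)$. Assume that $\eps N>128$, and put $b=\lfloor N/4\rfloor$. Then $b\geq32$, $N\leq4.1b$, and $\eps b\geq8$.

\subsubsection{Choice of $Q$}
Let $K=\lceil2\lg b\rceil$, and define
\begin{align}
b_k=\lceil2^{-k/2}b\rceil,\qquad a_k=2^{-k}a,\qquad\delta_k=\frac{2^{-k/2}a}{b},
\end{align}
where $a$ is determined by $(\ln2)\sum_{k=0}^Kb_ka_k=1$. All sums over $k$ below run from $0$ to $K$. We have
\begin{align}
\frac{a_k}{b_k}\leq\delta_k,\qquad a_K\leq\delta_K,\qquad\sum_k\delta_k\leq3.42\,\delta_0,\qquad\delta_0\leq\frac1{b^2\ln2}.\label{eq-par}
\end{align}

Let $\beta_k$ be the measure with density $b_ka_k/u^2$ on $(a_k/2,a_k]$. It has mass $b_k$, first moment $b_ka_k\ln2$, and density at least $1/\delta_k$. Put $\beta=\sum_k\beta_k$, and let $Q$ be the concatenation of the lists $[\beta_k]$. Then $Q$ is a positive probability vector, and its length is
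\begin{align}
\sum_kb_k\leq3.42b+2\lg b+2\leq4b\leq N.
\end{align}
By Lemma~\ref{lm-round},
\begin{align}
0\leq\Phi_\beta(t)-\Phi_Q(t)\leq\sum_k\delta_k\,\ind[a_k/2<t<a_k].\label{eq-Qerr}
\end{align}
Let $U(t)$ denote the right side of \eqref{eq-criterion} for this $Q$.

\subsubsection{An exact continuous solution}
Let $\kappa_0$ be the measure with density
\begin{align}
\sum_{s,k}\frac{p(s)b_ka_k}{u^2}\,\ind[p(s)a_k<u\leq a_k].
\end{align}
Its first moment is $\sum_{s,k}p(s)b_ka_k\ln(1/p(s))=H(p)$. The symbols with $p(s)\leq1/2$ have total probability at least $\eps$. Hence
\begin{align}
\text{the density of $\kappa_0$ is at least $\eps/\delta_k$ on $(a_{k+1},a_k]$, for $0\leq k\leq K$.}\label{eq-density}
\end{align}

Put $G_c(t)=\int_0^c(u-t)_+u^{-2}\,du$. A change of variables gives $G_c(t/q)=G_{qc}(t)$ for $q>0$. Therefore
\begin{align}
\Gamma_{\kappa_0}(t)&=\sum_{s,k}p(s)b_ka_k\left[G_{a_k}-G_{p(s)a_k}-G_{a_k/2}+G_{p(s)a_k/2}\right](t)\nonumber\\
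&=\Phi_\beta(t)-\sum_sp(s)\Phi_\beta(t/p(s)).
\end{align}
With \eqref{eq-Qerr}, this gives
\begin{align}
U(t)\leq\Gamma_{\kappa_0}(t)+\sum_{s,k}p(s)\delta_k\,\ind[p(s)a_k/2<t<p(s)a_k].\label{eq-U}
\end{align}

\subsubsection{Compensation for rounding}
For each pair $(s,k)$ with $2p(s)a_k\leq a$, put an atom of mass $2\delta_k/a_k$ at $2p(s)a_k$. Let $\kappa_1$ be the sum of these atoms. By \eqref{eq-Gamma}, each atom contributes to $\Gamma_{\kappa_1}(t)$ at least the corresponding term of the sum in \eqref{eq-U}. At most one pair is omitted, namely one with $k=0$ and $p(s)>1/2$. Its term is at most $\delta_0\ind[a/4<t<a]$. The first moment of $\kappa_1$ is at most $4\sum_k\delta_k$.

Let $\kappa_2$ have an atom of mass $16\delta_k/(\eps a_k)$ at $a_k$ for each $0\leq k\leq K$. Its first moment is $(16/\eps)\sum_k\delta_k$. Let $\kappa$ be $\kappa_0+\kappa_1+\kappa_2$, with a mass less than $1$ added at $0$ to make the total an integer. Then $\kappa$ is supported in $[0,a]$, and all entries of $[\kappa]$ are positive.

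Write $e(t)=\Phi_\kappa(t)-\Phi_{[\kappa]}(t)$. Since $e(2t)\geq0$, we have $\Gamma_{[\kappa]}(t)\geq\Gamma_\kappa(t)-e(t)$, and so
\begin{align}
\Gamma_{[\kappa]}(t)-U(t)\geq\Gamma_{\kappa_2}(t)-e(t)-\delta_0\ind[a/4<t<a].\label{eq-slack}
\end{align}
We claim that
\begin{align}
e(t)\leq2\delta_k/\eps\qquad\text{for }a_{k+1}<t\leq a_k,\ 0\leq k\leq K.\label{eq-e}
\end{align}
If $t-\delta_k/\eps\geq a_{K+1}$, then $\kappa((t-\delta_k/\eps,t))\geq1$ by \eqref{eq-density} and the monotonicity of the $\delta_k$, and Lemma~\ref{lm-round} applies. Otherwise $e(t)\leq t<\delta_k/\eps+a_{K+1}\leq2\delta_k/\eps$ by \eqref{eq-par}.

We now check the inequality $\Gamma_{[\kappa]}(t)\geq U(t)$, using \eqref{eq-Gamma}, \eqref{eq-slack}, and \eqref{eq-e}.
\begin{itemize}
\item If $t\leq a_{K+1}$, the atom at $a_K$ has mass at least $1$ and gives $\Gamma_{\kappa_2}(t)\geq t\geq e(t)$. The indicator in \eqref{eq-slack} is zero.
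\item If $a_{k+1}<t\leq a_k$ with $1\leq k\leq K$, the atom at $a_{k-1}$ gives $\Gamma_{\kappa_2}(t)\geq4\delta_{k-1}/\eps$. This is at least $2\delta_k/\eps+\delta_0\ind[k=1]$.
\item If $a/2<t\leq3a/4$, the atom at $a$ gives $\Gamma_{\kappa_2}(t)\geq4\delta_0/\eps\geq e(t)+\delta_0$.
\item If $t\geq a$, then $U(t)\leq\Phi_Q(t)=0$.
\end{itemize}
In the remaining range $3a/4<t<a$, we have $\Gamma_{[\kappa]}(t)\geq U(t)-3\delta_0/\eps$.

Let $u_1$ be the largest entry of $[\kappa]$. Since $\delta_0/\eps\leq a/8$, \eqref{eq-density} shows that $a-\delta_0/\eps\leq u_1\leq a$. Obtain $y$ from $[\kappa]$ by increasing this entry by $4\delta_0/\eps\leq a/2$. By \eqref{eq-Gamma}, this does not decrease $\Gamma$ at any $t$. For $3a/4<t<a$, the new entry is less than $2t$, so $\Gamma(t)$ increases by
\begin{align}
(u_1+4\delta_0/\eps-t)_+-(u_1-t)_+\geq3\delta_0/\eps.
\end{align}
Thus $Q$ and $y$ satisfy \eqref{eq-criterion}.

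\subsubsection{Average code length}
By Lemma~\ref{lm-criterion} and \eqref{eq-par},
\begin{align}
R_N(p)\leq\sum_jy_j-H(p)\leq\frac{20}{\eps}\sum_k\delta_k+\frac{4\delta_0}{\eps}
\leq\frac{105}{\eps b^2}\leq\frac{2000}{\eps N^2}.
\end{align}
This completes the proof of Theorem~\ref{th-upper}. \hfill$\square$

\subsection{Proof of Theorem \ref{th-lower}}\label{App-lower}
Consider an IL encoder with at most $N$ states and stationary distribution $Q$. Its Kraft matrix is
\begin{align}
A(x,x')=\sum_{s:F_x(s)=x'}2^{-l(E_x(s))}.
\end{align}
The spectral radius of $A$ is at most $1$ \cite{Merhav}. Indeed, the inputs of length $k$ that lead from $x$ to $x'$ have distinct outputs, of length at most $kl_{\max}$, where $l_{\max}$ is the largest codeword length. So $A^k(x,x')\leq kl_{\max}+1$ for all $k$. By the Perron--Frobenius theorem, there is a positive column vector $v$ with $Av\leq v$. Define
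\begin{align}
\xi(x,s)=l(E_x(s))+\lg p(s)+\lg v(x)-\lg v(F_x(s)).\label{eq-xi}
\end{align}
Then $\sum_sp(s)2^{-\xi(x,s)}\leq1$ for every $x$. By stationarity,
\begin{align}
L-H(p)=\sum_{x,s}Q(x)p(s)\,\xi(x,s)\geq\sum_{x,s}Q(x)p(s)\,\psi(\xi(x,s)),\label{eq-psi}
\end{align}
where $\psi(u)=u+(2^{-u}-1)\lg\mathrm{e}$. This function is convex, has its minimum $0$ at $u=0$, and satisfies $\psi(u)\geq u^2/4$ for $|u|\leq1/16$.

For the given source, $1/(2m)\leq p(s)\leq2/m$, and the numbers $\lg p(s)$ are equally spaced modulo $1$. Fix $x$. If $|\xi(x,s)|<1/(16N)$, then \eqref{eq-xi} places $\lg p(s)$, modulo $1$, in one of at most $N$ arcs of length $1/(8N)$, one for each possible next state. These arcs contain at most
\begin{align}
N\left(\frac m{8N}+1\right)\leq\frac{3m}8
\end{align}
of the $m$ points. So the symbols with $|\xi(x,s)|\geq1/(16N)$ have total probability at least $5/16$. By \eqref{eq-psi},
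\begin{align}
L-H(p)\geq\frac5{16}\cdot\frac1{4(16N)^2}\geq\frac{2^{-12}}{N^2}.
\end{align}
\hfill$\square$

\end{document}
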